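# Exceptional Observations in the Conditioning of Smooth Gaussian Processes: An Obstruction Based on Schauder Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a continuous Gaussian process on a separating sequence of linear observations recovers almost every path. We ask whether the observations can be chosen so that every continuous function is recovered. For the squared exponential, rational quadratic, sinc and Gevrey kernels the answer is negative, on every convex body in every dimension and for every sequence of bounded linear functionals. More generally, the reproducing kernel Hilbert spaces of these kernels have no Schauder basis in common with $C(T)$. For the squared exponential kernel on an interval, we also show that the best Lebesgue constant attainable with $n$ linear observations has order $\log n$. The main tool is an inequality of Olevskii–Bochkarev type that assumes neither orthogonality nor biorthogonality.

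**Mathematical Subject Classification.** Primary 60G15; Secondary 46B15, 46E22, 41A05, 60B11.

**Key Words.** Conditional Gaussian distributions, filtering sequences, Schauder bases, Lebesgue constants

## 1 Introduction

Gaussian process regression reconstructs an unknown function by treating it as a path of a Gaussian process and computing its conditional mean, see e.g. [13]. The data may be point values, but also integrals or expansion coefficients.

To fix the setting, let $T\subset\mathbb R^d$ be compact and $X$ be a centered $C(T)$-valued Gaussian random variable. Let $(\lambda_i)\subset C(T)'$ be separating, that is, only $f=0$ is annihilated by all $\lambda_i$. The operators
$$A_nf:=(\lambda_1(f),\dots,\lambda_n(f))\tag{1}$$
form a filtering sequence $\mathfrak A$ in the sense of Steinwart [14], and all filtering sequences constructed there have this form. Given the data $A_nf$, the conditional mean of $X$ is
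$$P_{A_n}f:=\operatorname{cov}(X,A_nX)\operatorname{cov}(A_nX)^\dagger A_nf .\tag{2}$$
By [14, Theorem 3.5], the subspace
$$F_{\mathrm{conv},\mathfrak A}:=\{f\in C(T): (P_{A_n}f)\text{ converges uniformly}\}$$
has full measure under the law of $X$. This subspace depends on the observations, and the function being measured is rarely a draw from the prior. This suggests the following question.

> Given the prior, can the functionals $\lambda_i$ be chosen so that $F_{\mathrm{conv},\mathfrak A}=C(T)$?

In a Hilbert space, the Karhunen–Loève coefficients always achieve the analogous goal. In $C(T)$, point evaluations achieve it for the Ornstein–Uhlenbeck process. We show that no choice works for the standard smooth priors.

Let us review the related literature. For point evaluations, Vazquez and Bect [15] corrected an earlier claim that kriging is consistent for all continuous functions and reduced the matter to Lebesgue constants. Hangelbroek, Narcowich and Ward [6] bounded these constants for certain finitely smooth kernels on closed manifolds. Convergence of interpolation with Gaussians is studied in [11, 16], and other drawbacks of analytic kernels are collected in [7].

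For general functionals, Bay and Croix [1] construct Karhunen–Loève expansions in Banach spaces that converge almost everywhere. Convergence everywhere amounts to a Schauder basis that is also an orthogonal basis of the Cameron–Martin space. Such bases appear as a hypothesis in the coupling theorem of Candellero and Kendall [3]. We are not aware of a result deciding their existence for a smooth kernel in common use.

The classical model for our result is Faber's theorem [5], later sharpened by Privalov [12]: $C[-1,1]$ has no Schauder basis of polynomials with $\deg p_n=n$. Its proof uses that every projection onto the polynomials of degree at most $n$ has large norm. In our problem the range of $P_{A_n}$ is not prescribed. It can approximate any $n$-dimensional subspace of $C(T)$, including the well-complemented ones.

We therefore argue differently. We show that bounded partial sums force the terms of a basis to concentrate on small sets. This step builds on the idea of Olevskii [10] and Bochkarev [2], see also [8], that different time scales contribute to a Lebesgue function at different heights. We then show that a rapidly decaying spectrum rules out such concentration.

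Section 2 fixes notation and Section 3 states the main results. Section 4 presents the inequality behind them. The proofs are in Sections 5 and 6.

## 2 Preliminaries

We identify $C(T)'$ with the space $\mathcal M(T)$ of finite signed measures, with total variation norm $\|\mu\|$, and write $\hat\mu(\xi):=\int e^{-i\xi\cdot x}\,d\mu(x)$. The Euclidean norm is $|\cdot|$, and its closed balls are $B(x,r)$. The set $T$ is *star-shaped with respect to a ball* if it contains every segment from a point of $T$ to a point of some fixed ball. Convex bodies are examples.

Let $H\subset C(T)$ be the reproducing kernel Hilbert space (RKHS) of $X$. The functional $\mu$ is represented on $H$ by $\operatorname{cov}(X)\mu$, and
$$\sigma(\mu):=(\operatorname{var}\mu(X))^{1/2}=\sup_{\|h\|_H\le1}|\mu(h)| .$$
All priors below satisfy $\sigma(\mu)>0$ for $\mu\ne0$, which means that $H$ is dense in $C(T)$.

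For a bounded linear $A:C(T)\to\mathbb R^n$ we define $P_A$ as in (2) and call its operator norm on $C(T)$ the *Lebesgue constant*. Suppose that $\mu_1,\dots,\mu_m$ is a basis of the span of the coordinates of $A$ and that the $\mu_i(X)$ are uncorrelated. Then
$$P_Af=\sum_{i=1}^m\mu_i(f)\,e_i,\qquad e_i:=\sigma(\mu_i)^{-2}\operatorname{cov}(X)\mu_i .\tag{3}$$
In particular, $P_A$ acts on $H$ as an orthogonal projection, and $AP_A=A$.

**Definition 2.1.** A kernel $k$ on $\mathbb R^d$ is *admissible* if
$$k(s,t)=\int e^{i\xi\cdot(s-t)}\rho(\xi)\,d\xi,\qquad \rho(\xi)=\varrho(\|\xi\|),$$
where $\|\cdot\|$ is some norm, $\rho$ is integrable and non-zero, $\varrho:(0,\infty)\to[0,\infty)$ is non-increasing, and $\varrho(r)e^{r^\beta}$ is eventually non-increasing for some $\beta>0$.

The following kernels are admissible, with arbitrary length scales:

- the squared exponential kernel;
- the rational quadratic kernels $(1+|s-t|^2)^{-\nu}$, for which $\varrho(r)=c\,r^{\nu-d/2}K_{\nu-d/2}(r)$ has a negative logarithmic derivative tending to $-1$;
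- tensor products of Cauchy kernels or of sinc kernels, using the $\ell_1$- or $\ell_\infty$-norm;
- the Gevrey kernels of [7], given by $\varrho(r)=e^{-r^\beta}$.

For an admissible kernel, $H$ consists of the restrictions to $T$ of the real functions
$$h(x)=\int e^{i\xi\cdot x}\varphi(\xi)\sqrt{\rho(\xi)}\,d\xi,\qquad\varphi\in L_2(\mathbb R^d),\tag{4}$$
and $\|h\|_H$ is the least possible $\|\varphi\|_2$. Moreover, $\sigma(\mu)^2=\int|\hat\mu|^2\rho$. This is positive for $\mu\neq0$ because $\hat\mu$ is analytic.

## 3 Main Results

In the first two theorems, $T\subset\mathbb R^d$ is compact and star-shaped with respect to a ball, $k$ is admissible, and $H$ is the RKHS of $k$ on $T$. We begin with the answer to our question.

**Theorem 3.1.** *Let $X$ be a centered $C(T)$-valued Gaussian random variable whose RKHS equals $H$ as a set. Then, for every separating sequence $(\lambda_i)\subset C(T)'$, the operators (1) satisfy*
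$$\sup_n\|P_{A_n}\|=\infty .$$
*Consequently, $\sup_n\|P_{A_n}f\|_\infty=\infty$ for all $f$ in a dense $G_\delta$-subset of $C(T)$.*

Thus $F_{\mathrm{conv},\mathfrak A}$ always has full measure and is always meagre. The prior need not be stationary, since only the set $H$ matters. By restricting the conditional means to $T$, the conclusion also holds when $X$ lives on a larger set and is observed only on $T$.

Theorem 3.1 follows from a purely functional analytic statement.

**Theorem 3.2.** *Let $(e_n)\subset H$ be a Schauder basis of $C(T)$ with coefficient functionals $(\mu_n)$. Then*
$$\sup_n\|e_n\|_H\,\sigma(\mu_n)=\infty .$$
*In particular, the following statements hold:*

*i) $H$ and $C(T)$ have no common Schauder basis.*

*ii) There is no Schauder basis of $C(T)$ in which the Gaussian process with kernel $k$ has independent coordinates.*

The decay assumption cannot be dropped. For $k(s,t)=e^{-|s-t|}$ on an interval, the kriging weights are non-negative with sum at most $1$, so every dense sequence of points gives $F_{\mathrm{conv},\mathfrak A}=C(T)$. Likewise, the RKHS of a Matérn kernel on a cube is a Sobolev space, which shares a spline basis with $C(T)$, see [4].

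Smoothness of the paths alone is not the obstruction either. A polynomial Schauder basis with independent Gaussian coefficients of sufficiently small variances defines a process that has entire paths and no exceptional observations.

In one dimension we can determine the price of the best observations.

**Theorem 3.3.** *Let $T=[-1,1]$ and let $X$ have the kernel $\exp(-(s-t)^2/(2\ell^2))$. There are $c,C>0$, depending only on $\ell$, such that for all $n\ge2$*
$$c\log n\le\inf_A\|P_A\|\le C\log n,$$
*where the infimum runs over all bounded linear surjections $A:C(T)\to\mathbb R^n$.*

The general notion of a filtering sequence in [14, Definition 3.2] also allows many functionals to be added in one step. Theorem 3.3 covers these sequences, whereas Theorem 3.1 concerns sequences of the form (1). We leave open whether large batches can help for other kernels or in higher dimensions. We also do not treat spectra whose decay lies between polynomial and stretched exponential.

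## 4 Rank-One Expansions with Bounded Partial Sums

The following inequality says that the trace of an expansion with bounded partial sums is essentially carried by the places where its terms are very large.

**Theorem 4.1.** *Let $(U,\nu)$ be a measure space with $\nu(U)\le1$, and let $M\ge2$ and $\Lambda\ge1$. For $1\le n\le M$, let $f_n,g_n:U\to\mathbb R$ be measurable with $|f_n|\le1$ and $\|g_n\|_1\le1$. Assume that $K_s(x,y):=\sum_{n\le s}f_n(x)g_n(y)$ satisfies*
$$\int|K_s(x,y)|\,d\nu(y)\le\Lambda,\qquad x\in U,\ s\le M .$$
*Let $\mathcal H$ be the set of powers of two in $[1,M]$. Then, with an absolute constant $C$,*
$$\sum_{h\in\mathcal H}\Big|\sum_{n=1}^M\int_{\{|g_n|\le h\}}f_ng_n\,d\nu\Big|\le C\,M\,\Lambda^{1/4}(\log M)^{3/4}.$$

For a uniformly bounded orthonormal system, the left side has order $M\log M$, and we recover Olevskii's bound $\Lambda\ge c\log M$. In our application the two families are smoothed versions of a basis and its dual, and are no longer biorthogonal.

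## 5 Proofs of the Results of Section 3

### 5.1 Proofs of Theorems 3.1 and 3.2

Shrinking $T$ and rescaling the kernel accordingly multiplies the norm $\|\cdot\|$ by a small factor. After a translation we may therefore assume that

- $T\subset B(0,1)$ is star-shaped with respect to $B(0,4a)$ for some $a\in(0,1/4]$;
- $c_0|\xi|\le\|\xi\|\le|\xi|$ for some $c_0>0$.

We may also assume $\beta\le1$. Admissibility gives an $r_0$ with
$$\varrho(s)\le\varrho(r)\exp(r^\beta-s^\beta),\qquad r_0\le r\le s .\tag{5}$$
Throughout, $N$ is a large integer. Our first lemma matches frequencies up to $N$ with polynomial degrees of order $N$.

**Lemma 5.1.** *There are an integer $K_0$, constants $c,C>0$, and, for all large $N$, numbers $t_N>0$ such that every $\mu\in\mathcal M(T)$ has the following properties:*

*i) $\sup_{|\xi|\le N}|\hat\mu(\xi)|\le t_N\sigma(\mu)+N^{-2d}\|\mu\|$.*

*ii) If $L\ge K_0N$ is an integer and $\mu$ annihilates the polynomials of degree less than $L$, then $t_N\sigma(\mu)\le Ce^{-cL^\beta}\|\mu\|$.*

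*Proof.* Let $t_N$ be the least constant for which i) holds. Taking $\mu=\delta_0$ shows $t_N>0$. We first prove that $t_N$ is finite and that
$$t_N^2\varrho(R)\le(C_1N/R)^{C_1N}\quad(0<R\le N),\qquad t_N^2\varrho(2N)\le CN^{2d^2},\tag{6}$$
with a constant $C_1\ge1$. Both bounds use $\varrho(R)\int_{B(0,R)}|\hat\mu|^2\le\sigma(\mu)^2$.

Every polynomial $p$ of degree less than $m$ satisfies
$$\sup_{B(0,N)}|p|\le(C_0N/R)^m\Big(\frac1{\operatorname{vol}B(0,R)}\int_{B(0,R)}|p|^2\Big)^{1/2}$$
with $C_0=C_0(d)\ge1$. This follows by expanding $p$ in tensor Legendre polynomials on a cube inscribed in $B(0,R)$. We apply it to the Taylor polynomial of $\hat\mu$ of degree less than $m$, whose error at $\xi$ is at most $(e|\xi|/m)^m\|\mu\|$. If $\varrho(R)>0$, we obtain
$$\sup_{B(0,N)}|\hat\mu|\le C(C_0N/R)^mR^{-d/2}\varrho(R)^{-1/2}\sigma(\mu)+2(eC_0N/m)^m\|\mu\| .$$
The choice $m=\lceil2eC_0\rceil N$ yields $t_N<\infty$ and the first bound in (6). The second bound follows by averaging $\hat\mu$, which has Lipschitz constant at most $\|\mu\|$, over balls of radius $N^{-2d}$.

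Now let $\mu$ be as in ii) with $\|\mu\|=1$. Then $|\hat\mu(\xi)|\le\min\{1,z^L\}$, where $z:=e|\xi|/L$. If $z\le1/2$, then (6) with $R=\min\{\|\xi\|,N\}$ gives, for sufficiently large $K_0$,
$$t_N^2\rho(\xi)|\hat\mu(\xi)|^2\le\Big(C_1\max\Big\{z,\frac{eN}{c_0L}\Big\}\Big)^{C_1N}z^{2L-C_1N}\le2^{-L}.$$
If $z>1/2$, then $\|\xi\|\ge4N$ for large $K_0$, so (5) and (6) give $t_N^2\rho(\xi)\le CN^{2d^2}e^{-c|\xi|^\beta}$. Integrating over the two regions proves ii). ∎

Let us now assume, for a contradiction, that a basis violates the first assertion of Theorem 3.2. We normalize it by $\|e_n\|_\infty=1$ and denote its partial sum operators by $Q_s$. Then there is a $\Lambda$ with
$$\|Q_s\|\le\Lambda,\qquad\|\mu_n\|\le\Lambda,\qquad\|e_n\|_H\,\sigma(\mu_n)\le\Lambda\tag{7}$$
for all $s$ and $n$. We extend $e_n$ to $\mathbb R^d$ by (4), using a $\varphi_n$ with $\|\varphi_n\|_2=\|e_n\|_H$. From now on, constants $c,C>0$ depend only on $T$, $k$, $\Lambda$ and fixed auxiliary functions.

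We examine the basis at the scale $1/N$. Fix a real Schwartz function $v\ne0$ with $\hat v$ supported in $B(0,1)$. Fix also a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $B(0,1)$ and equals $1$ on $B(0,1/2)$. Put
$$v_N(x):=N^dv(Nx)\chi(N^{1/2}x),\qquad u_N:=N^{-1}\partial_1v_N .$$
These functions are supported in $B(0,N^{-1/2})$. The rapid decay of $v$ gives
$$\begin{gathered}\|v_N\|_1+\|u_N\|_1+N^{-1}\|\nabla u_N\|_1\le C,\qquad\|\nabla u_N\|_\infty\le CN^{d+1},\qquad\|u_N\|_2^2\ge cN^d,\\ |\hat u_N(\xi)|\le C\min\{1,|\xi|/N\},\qquad\|u_N-N^d(\partial_1v)(N\cdot)\|_\infty\le CN^{-d}.\end{gathered}\tag{8}$$
We define
$$f_n(x):=\int u_N(z-x)e_n(z)\,dz,\qquad g_n(x):=\int u_N(z-x)\,d\mu_n(z).$$
Then $f_n=N^{-1}\partial_1F_n$, where $F_n(x):=-\int v_N(z-x)e_n(z)\,dz$. The set $T_N:=\{x:B(x,N^{-1/2})\subset T\}$ contains $B(0,3a)$ for large $N$, and
$$|F_n|+|f_n|+N^{-1}|\nabla f_n|\le C\ \text{ on }T_N,\qquad\|g_n\|_1\le C,\qquad\|\nabla g_n\|_\infty\le CN^{d+1}.\tag{9}$$

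The next lemma shows that only $O(N^d)$ terms matter at this scale.

**Lemma 5.2.** *For large $N$ there is an $S\subset\mathbb N$ with $\#S\le CN^d$ such that, for all $x\in B(0,a)$ and $s\ge1$,*
$$\int_{B(0,a)}\Big|\sum_{n\in S,\,n\le s}f_n(x)g_n(y)\Big|\,dy\le C,\qquad\sum_{n\in S}f_n(x)g_n(x)\ge cN^d .$$

*Proof.* Let $L\ge K_0N$. Any $L^d+1$ of the functionals $\mu_n$ have a combination $\mu=\sum c_n\mu_n$ that annihilates the polynomials of degree less than $L$ and satisfies $\max|c_n|=|c_m|=1$ for some $m$. Then $\|\mu\|\le2\Lambda L^d$ and
$$1=|\mu(e_m)|\le\Lambda\,\sigma(\mu)/\sigma(\mu_m).$$
Lemma 5.1 ii) yields $t_N\sigma(\mu_m)\le\varepsilon_L:=CL^de^{-cL^\beta}$. Hence $S_L:=\{n:t_N\sigma(\mu_n)>\varepsilon_L\}$ has at most $L^d$ elements.

Put $S:=S_{K_0N}$. Since $\varepsilon_L\to0$, each $n\notin S$ lies in some $S_{L+1}\setminus S_L$ with $L\ge K_0N$. Therefore
$$\sum_{n\notin S}t_N\sigma(\mu_n)\le\sum_{L\ge K_0N}(L+1)^d\varepsilon_L\le N^{-2d}.$$

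Let $E:=\operatorname{span}\{e_n:n\in S\}$, and let $\mu$ annihilate $E$ with $\|\mu\|\le1$. For $h\in H$ we have $\mu(h)=\sum_{n\notin S}\mu_n(h)\mu(e_n)$. Thus $t_N\sigma(\mu)\le N^{-2d}$, and Lemma 5.1 i) gives $|\hat\mu|\le2N^{-2d}$ on $B(0,N)$.

For $\psi_y:=u_N(\cdot-y)|_T$, Fourier inversion and the last bound in (8) now show $|\mu(\psi_y)|\le CN^{-d}$. By Hahn–Banach, $\operatorname{dist}(\psi_y,E)\le CN^{-d}$. The projection $Q_Sf:=\sum_{n\in S}\mu_n(f)e_n$ onto $E$ has norm at most $CN^d$, so
$$\|\psi_y-Q_S\psi_y\|_\infty\le C .$$

Finally, let $\ell_x(f):=\int_T\psi_xf\,dz$, so that $\|\ell_x\|\le C$. The first sum in the lemma equals
$$\ell_x(Q_sQ_S\psi_y)=\ell_x(Q_s\psi_y)+O(1).$$
Since $\ell_x\circ Q_s$ is a measure of norm at most $C$, Fubini's theorem and (8) give the first assertion. The second sum equals $\ell_x(Q_S\psi_x)=\|u_N\|_2^2+O(1)$. ∎

Next we use the decay of the spectrum to show that a slight contraction makes $f_n$ almost orthogonal to $g_n$. Let $\mathcal Z$ be the set of $d\times d$-matrices $Z$ for which the Euclidean operator norm of $Z-I$ is at most $\min\{c_0/2,a/3\}$.

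**Lemma 5.3.** *For large $N$, let $b\in B(0,a)$, $Z\in\mathcal Z$ and $N^{-\beta/4}\le\gamma\le1/4$. Put $\Phi(x):=x-\gamma Z(x-b)$. Then, for all $n$, we have $\Phi(\operatorname{supp}g_n)\subset T_N$ and*
$$\Big|\int f_n(\Phi(x))\,g_n(x)\,dx\Big|\le CN^{-1/2}.$$

*Proof.* Write $x\in\operatorname{supp}g_n$ as $x_0+w'$ with $x_0\in T$ and $|w'|\le N^{-1/2}$. For $|w|\le N^{-1/2}$ we have $\Phi(x)+w=(1-\gamma)x_0+\gamma z$, where
$$z=b-(Z-I)(x-b)+\gamma^{-1}\big(w+(1-\gamma)w'\big).$$
Since $|z|\le2a+2N^{-1/4}\le4a$, star-shapedness gives the inclusion.

The matrix $G:=(I-\gamma Z)^{\mathsf T}$ satisfies $\|G\xi\|\le(1-\gamma/2)\|\xi\|$ and $|\det G|\ge2^{-d}$. We claim that
$$|\hat u_N(\xi)|\sqrt{\rho(\xi)}\le CN^{-1/2}\sqrt{\rho(G\xi)} .$$
For $|\xi|\le N^{1/2}$, this follows from (8) and the monotonicity of $\varrho$. For $|\xi|>N^{1/2}$, it follows from (5), which gives
$$\rho(\xi)\le\rho(G\xi)\exp(-\beta\gamma\|\xi\|^\beta/2)\le\rho(G\xi)\exp(-cN^{\beta/4}).$$

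Inserting (4) and using $|\hat g_n|\le C|\hat\mu_n|$, we bound the integral in the lemma by
$$C\int|\hat\mu_n(G\xi)|\,|\hat u_N(\xi)|\sqrt{\rho(\xi)}\,|\varphi_n(\xi)|\,d\xi\le CN^{-1/2}\sigma(\mu_n)\|e_n\|_H ,$$
where we used the claim and the Cauchy–Schwarz inequality. Now apply (7). ∎

In the spirit of Wiener's lemma on atoms of measures, we deduce that the high peaks of $g_n$ contribute little to $\int f_ng_n$. We write $\omega(x):=\chi(x/a)$. This function is supported in $B(0,a)$, so $|\omega f_n|\le C$ everywhere.

**Lemma 5.4.** *For every $\varepsilon>0$ there are $\kappa\ge1$ and $\tau_0\in(0,1)$ with the following property. For each fixed $\tau\in(0,\tau_0]$, all large $N$ and all $n$, there is a Borel set $D_n$ containing $\{x\in B(0,a):|g_n(x)|>N^{d-\tau}\}$ such that*
$$\operatorname{vol}D_n\le N^{\kappa\tau-d},\qquad\Big|\int_{D_n}\omega f_ng_n\,dx\Big|\le\varepsilon .$$

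*Proof.* Let $\alpha\in(0,1/4]$, to be chosen at the end, and put
$$\tau_0:=\frac{\alpha\beta}{8(d+2)},\qquad\kappa:=(d+2)\Big(1+\frac d\alpha\Big),\qquad d\nu:=|g_n|\,dx .$$

*Choice of a ball.* Fix $b\in B(0,a)$ with $|g_n(b)|>N^{d-\tau}$. The gradient bound in (9) gives $\nu(B(b,1/N))\ge cN^{-(d+1)\tau}$. Let $r_b$ maximize $r^{-\alpha}\nu(B(b,r))$ over $r\ge1/N$, and put $B_b:=B(b,r_b)$. Since $\nu(\mathbb R^d)\le C$, we have for large $N$
$$\begin{gathered}\nu(B_b)\ge cN^{-(d+1)\tau},\qquad Nr_b\le N^{(d+2)\tau/\alpha}\le N^{\beta/8},\\ \nu(B(b,r))\le(r/r_b)^\alpha\,\nu(B_b)\quad\text{for }r\ge r_b.\end{gathered}\tag{10}$$

*Cancellation on this ball.* By (10), Lemma 5.3 applies with $\gamma:=\alpha/(Nr_b)$. Fix a smooth probability density $p$ on $\mathbb R^{d\times d}$ supported in $\mathcal Z$, and set
$$\tilde f(x):=\int f_n\big(x-\gamma Z(x-b)\big)\,p(Z)\,dZ .$$
Then $|\int\tilde fg_n|\le CN^{-1/2}$. On $B_b$, (9) gives $|\tilde f-f_n|\le CN\gamma r_b=C\alpha$.

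To estimate $\tilde f$ away from $b$, note that
$$\frac{\partial}{\partial Z_{1j}}F_n\big(x-\gamma Z(x-b)\big)=-\gamma N(x_j-b_j)\,f_n\big(x-\gamma Z(x-b)\big).$$
We integrate by parts in $Z_{1j}$, choosing $j$ to maximize $|x_j-b_j|$. With (9) and the inclusion in Lemma 5.3, this gives
$$|\tilde f(x)|\le C\min\{1,R/|x-b|\}\quad\text{on }\operatorname{supp}g_n,\qquad R:=r_b/\alpha .$$
Moreover, by (10),
$$\int_{\mathbb R^d\setminus B_b}\min\Big\{1,\frac R{|x-b|}\Big\}\,d\nu=\int_R^\infty\big(\nu(B(b,r))-\nu(B_b)\big)\frac{R\,dr}{r^2}\le\Big(\frac{\alpha^{-\alpha}}{1-\alpha}-1\Big)\nu(B_b).$$
For large $N$ we also have $N^{-1/2}\le\alpha\nu(B_b)$, and $|\omega-\omega(b)|\le\alpha$ on $B_b$. Combining these estimates yields
$$\Big|\int_{B_b}\omega f_ng_n\,dx\Big|\le C\alpha\log(1/\alpha)\,\nu(B_b).\tag{11}$$

*Covering.* By Vitali's lemma, there are disjoint balls $B_i$ among the $B_b$ such that $D_n:=\bigcup_i5B_i$ contains all the points $b$. By (10), there are at most $CN^{(d+1)\tau}$ of them, and the volume bound follows. Furthermore, $\nu(5B_i\setminus B_i)\le(5^\alpha-1)\nu(B_i)$. Summing this and (11) over $i$ gives
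$$\Big|\int_{D_n}\omega f_ng_n\,dx\Big|\le C\alpha\log(1/\alpha).$$
This is at most $\varepsilon$ if $\alpha$ is small. ∎

*Proof of Theorem 3.2.* With $S$ from Lemma 5.2, define
$$\Theta(h):=\sum_{n\in S}\int_{\{|g_n|\le h\}}\omega f_ng_n\,dx .$$
That lemma gives $\Theta(\infty)\ge c_1N^d$ with a constant $c_1>0$.

Let $\varepsilon\in(0,1)$, take $\kappa$ and $\tau_0$ from Lemma 5.4, and put $\tau_j:=\tau_0(3\kappa)^{-j}$ for $1\le j\le\lceil1/\varepsilon\rceil$. The intervals $(N^{d-3\kappa\tau_j},N^{d-\tau_j}]$ are disjoint, and $\sum_{n\in S}\|g_n\|_1\le CN^d$. Hence, for each large $N$, one of these finitely many values $\tau=\tau_j$ satisfies
$$\sum_{n\in S}\int_{\{N^{d-3\kappa\tau}<|g_n|\le N^{d-\tau}\}}|g_n|\,dx\le C\varepsilon N^d .\tag{12}$$

For $N^{d-3\kappa\tau}\le h\le N^{d-2\kappa\tau}$ we split the integral of $\omega f_ng_n$ as
$$\int_{\{|g_n|>h\}}=\int_{D_n}+\int_{\{|g_n|>h\}\setminus D_n}-\int_{D_n\cap\{|g_n|\le h\}} .$$
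Lemma 5.4 controls the first and third terms, and (12) controls the second. Summing over $n\in S$, we get
$$|\Theta(\infty)-\Theta(h)|\le C(\varepsilon+N^{-\kappa\tau})N^d .$$
We now fix $\varepsilon$ so small that this implies $\Theta(h)\ge c_1N^d/2$ for large $N$. This lower bound then holds for at least $c_2\log N$ powers of two $h\in[N^{d-\tau_0},N^d]$, where $c_2>0$ does not depend on $N$.

On the other hand, let $C_2$ be a sufficiently large fixed power of two. By (9) and Lemma 5.2, Theorem 4.1 applies on $U=B(0,a)$ to the functions $\omega f_n/C_2$ and $g_n/C_2$, $n\in S$, padded with zeros to $M\in[N^d,CN^d]$ terms. It gives
$$\tfrac12c_1c_2\,N^d\log N\le CN^d(\log N)^{3/4},$$
which is false for large $N$. This proves the first assertion.

*i).* Expansions that converge in $H$ converge uniformly. A common basis therefore has the coefficient functionals $\mu_n|_H$ in $H$. Hence $\|e_n\|_H\sigma(\mu_n)$ would be at most twice its basis constant in $H$.

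*ii).* If the $\mu_n(X)$ are independent, then $\mu_m(\operatorname{cov}(X)\mu_n)=0$ for $m\neq n$. Hence $\operatorname{cov}(X)\mu_n=\sigma(\mu_n)^2e_n$. This gives $e_n\in H$ and $\|e_n\|_H\sigma(\mu_n)=1$, contradicting the first assertion. ∎

*Proof of Theorem 3.1.* We orthogonalize $(\lambda_i)$ with respect to the covariance of $X$ and discard zero terms. This gives functionals $\mu_n$, and by (3) the non-zero operators $P_{A_n}$ are exactly the partial sums of $\sum_n\mu_n(\cdot)e_n$. Since $(\mu_n)$ is separating, $(e_n)$ is an orthogonal basis of the RKHS of $X$. The partial sums thus converge to the identity on a dense subspace of $C(T)$.

If they were uniformly bounded, $(e_n)$ would be a Schauder basis of $C(T)$. By the closed graph theorem, the RKHS norms of $X$ and $k$ are equivalent, so $(e_n)$ would also be a basis of $H$. This contradicts Theorem 3.2 i). The last assertion follows from the Banach–Steinhaus theorem. ∎

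### 5.2 Proof of Theorem 3.3

In this subsection, constants depend only on $\ell$. Dividing $X$ by $w(t):=e^{-t^2/(2\ell^2)}$ conjugates the operators $P_A$ by multiplication with $w$, which changes their norms by at most a constant factor. We may therefore use the kernel $e^{st/\ell^2}$. Its RKHS $H$ has the orthonormal basis $b_k(t):=t^k/(\ell^k\sqrt{k!})$, $k\ge0$.

Let $\mathsf T_k$ be the Chebyshev polynomials and $s_k:=(2\ell)^k\sqrt{k!}$. Then
$$s_{m-i}/s_m\le m^{-1/2}a_i\quad(1\le i\le m),\qquad a_i:=(2\ell)^{-i}/\sqrt{(i-1)!}.\tag{13}$$

**Lemma 5.5.** *The sequence $(\mathsf T_k/s_k)$ is a Riesz basis of $H$.*

*Proof.* For $k\ge1$ we have the classical formulas
$$\mathsf T_k=\sum_{i\le k/2}(-1)^i\frac k{k-i}\binom{k-i}i2^{k-2i-1}t^{k-2i},\qquad t^k=2^{-k}\sum_{i=0}^k\binom ki\mathsf T_{|k-2i|}.$$
Put $q:=\sqrt{k!(k-2i)!}/(k-i)!$, so that $1\le q^2\le\binom{2i}i$. The coefficient of $b_{k-2i}$ in $\mathsf T_k/s_k$ has modulus at most $(2\ell)^{-2i}/(q\,i!)$. The coefficient of $\mathsf T_{k-2i}/s_{k-2i}$ in $b_k$ is at most $2q(2\ell)^{-2i}/i!$. Both bounds are at most $2\ell^{-2i}/i!$, which is summable in $i$. Hence the two mutually inverse transition matrices are bounded on $\ell_2$. ∎

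For the lower bound we combine the classical averaging of projections over translations with the inequality of McGehee, Pigno and Smith [9]. It states that, for integers $k_1<\dots<k_J$ and an absolute constant $C$,
$$\sum_{j=1}^J\frac{|c_j|}j\le C\int_0^{2\pi}\Big|\sum_{j=1}^Jc_je^{ik_j\theta}\Big|\,d\theta .\tag{14}$$

*Proof of Theorem 3.3.* Write $\Lambda:=\|P_A\|\geq1$ and $P_A\mathsf T_k=\sum_jp_{jk}\mathsf T_j$, so that $|p_{jk}|\le2\Lambda$. By Lemma 5.5, the matrix $\tilde p_{jk}:=p_{jk}s_j/s_k$ is an idempotent of rank $n$ and norm at most $C$ on $\ell_2$. Its trace norm is thus at most $Cn$, and
$$|\tilde p_{jk}|\le C,\qquad\sum_k|\tilde p_{k+i,k}|\le Cn\quad(i\ge0),\qquad\sum_kp_{kk}=n.\tag{15}$$

*Lower bound.* We may assume that $n$ is large and $\Lambda\le\log n$. Idempotence gives $p_{kk}(1-p_{kk})=\sum_{j\ne k}\tilde p_{kj}\tilde p_{jk}$. In each product we estimate the entry above the diagonal by $|p_{jk}|\le2\Lambda$ and (13). For $k\ge1$ this yields
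$$|p_{kk}(1-p_{kk})|\le2\Lambda k^{-1/2}z_k,\qquad z_k:=\sum_{i\ge1}a_i\big(|\tilde p_{k+i,k}|+|\tilde p_{k,k-i}|\big),$$
where entries with a negative index are zero. By (15), $z_k\le C$ and $\sum_kz_k\le Cn$.

Write $p_{kk}=\delta_k+\varepsilon_k$, where $\delta_k$ is a nearest point of $\{0,1\}$. Then $|\varepsilon_k|\le4\Lambda k^{-1/2}z_k$. Let $m:=\lfloor cn\rfloor$, with $c$ so small that $\sum_{k<2m}|p_{kk}|\le n/4$. We find
$$\sum_{k\ge m}|\varepsilon_k|\le C\Lambda\sqrt n\le n/4,\qquad\sum_{k\ge m}\varepsilon_k^2\le C\Lambda^2 .$$
By (15), the number of $k\ge2m$ with $\delta_k=1$ is therefore finite and at least $n/2$.

Via $t=\cos\theta$, we let $P_A$ act on the even part of a $2\pi$-periodic continuous function. Averaging the conjugates of this operator over all translations gives the convolution with
$$\Gamma(\theta):=\sum_kp_{kk}\cos k\theta,$$
as one checks on the trigonometric system. Hence $\|\Gamma\|_1\le\Lambda$ for the normalized measure.

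Let $V$ be the de la Vallée Poussin kernel with $\|V\|_1\le3$, $\hat V(k)=1$ for $|k|\le m$, and $\hat V(k)=0$ for $|k|\ge2m$. Then
$$\Big\|\sum_k(1-\hat V(k))\,\delta_k\cos k\theta\Big\|_1\le\|\Gamma-V*\Gamma\|_1+\Big(\sum_{k\ge m}\varepsilon_k^2\Big)^{1/2}\le C\Lambda .$$
Listed by increasing frequency, the first $\lceil n/2\rceil$ non-zero Fourier coefficients of the polynomial on the left equal $1/2$. Thus (14) gives $\Lambda\ge c\log n$.

*Upper bound.* Let $A$ return the Chebyshev coefficients of order less than $n$, and let $\Pi_n$ be the corresponding partial sum operator. Recall that $\|\Pi_n\|\le C\log n$. Since $P_A=P_A\Pi_n$ and $AP_A=A$, the bounds (13) and (15) give
$$\|P_A-\Pi_n\|\le2\sum_{k<n\le j}|p_{jk}|\le C\sum_{k<n\le j}\frac{s_k}{s_j}\le C\sum_{i\ge1}i\,a_i\le C.\qquad∎$$

## 6 Proof for Section 4

*Proof of Theorem 4.1.* Denote the inner sum in the theorem by $\Theta(h)$. After padding with zeros we may assume $M=2^{J-1}$. We show
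$$\sum_{h\in\mathcal H}|\Theta(h)|\le14\,M\Lambda^{1/4}J^{3/4}.$$
The left side is at most $MJ$, so we may assume $\eta:=(\Lambda/J)^{1/4}\le1$. Below, $h$ and $h'$ range over $\mathcal H$, and $I$ ranges over the dyadic subintervals of $\{1,\dots,M\}$. Note that $\sum_I\#I=MJ$.

*Stopping intervals.* Put $\theta_x(I):=\sum_{n\in I}|g_n(x)|$. Let $U_{I,h}$ be the set of $x$ for which $I$ is a maximal dyadic interval with $\theta_x(I)\le h$. For fixed $x$ and $h$, these intervals partition $\{n:|g_n(x)|\le h\}$. Hence
$$\Theta(h)=\sum_I\int_{U_{I,h}}\sum_{n\in I}f_ng_n\,d\nu .\tag{16}$$
If $I$ has a parent $\hat I$, then $x\in U_{I,h}$ implies $h<\theta_x(\hat I)$. Summing a geometric series gives
$$\sum_hh\,\nu(U_{I,h})\le2\int\theta_x(\hat I)\,d\nu(x)\le4\,\#I .$$
The full interval contributes at most $2M$. Therefore
$$\sum_{I,h}h\,\nu(U_{I,h})\le4MJ.\tag{17}$$

*Use of the bound on the partial sums.* Define
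$$\Psi_I(x,s):=\sum_{h}\int_{U_{I,h}}\min\{K_s(x,y)^2/h,\,h\}\,d\nu(y),$$
$$W_I(x):=\sum_{n\in I}|g_n(x)|\big(\Psi_I(x,n-1)+\Psi_I(x,n)\big).$$
For given $y$, $h$ and $n$, at most one $I\ni n$ has $y\in U_{I,h}$. Moreover, $\sum_h\min\{t^2/h,h\}\le4|t|$ for all real $t$. Consequently, $\sum_{I\ni n}\Psi_I(x,s)\le4\Lambda$, and so
$$\sum_I\int W_I\,d\nu\le8\Lambda M.\tag{18}$$

*Moving the endpoints.* Fix $I$ and $x$. Let $I^-$ consist of those $n\in I$ for which
$$\sum_{m\in I,\,m<n}|g_m(x)|\le\eta\,\theta_x(I),$$
and define $I^+$ in the same way with $m>n$. Both sets are non-empty, and $\theta_x(I^\pm)\ge\eta\,\theta_x(I)$.

Let $a=a_I(x)$ be the least minimizer of $\Psi_I(x,n-1)$ over $n\in I^-$, and let $b=b_I(x)$ be the least minimizer of $\Psi_I(x,n)$ over $n\in I^+$. These choices are measurable in $x$, and
$$\eta\,\theta_x(I)\big(\Psi_I(x,a-1)+\Psi_I(x,b)\big)\le W_I(x).\tag{19}$$
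The kernel $R_I(x,y):=K_b(x,y)-K_{a-1}(x,y)$ has the form $\sum_{n\in I}c_n(x)g_n(y)$ with $|c_n|\le1$. It also satisfies
$$\Big|R_I(x,x)-\sum_{n\in I}f_n(x)g_n(x)\Big|\le2\eta\,\theta_x(I).$$
Put $U'_{I,h}:=\{x\in U_{I,h}:\theta_x(I)\ge\eta h\}$. On $U_{I,h}\setminus U'_{I,h}$, the integrand in (16) has modulus at most $\eta h$. Hence (16) and (17) give
$$\sum_h|\Theta(h)|\le8\eta MJ+\sum_It_I,\qquad t_I:=\sum_h\int_{U'_{I,h}}|R_I(x,x)|\,d\nu(x).\tag{20}$$

*A rank bound.* On the disjoint union of the sets $U'_{I,h}$, $h\in\mathcal H$, consider the integral operator $\mathcal R_I$ with the bounded kernel
$$\big((x,h),(y,h')\big)\mapsto\operatorname{sgn}\big(R_I(x,x)\big)\sqrt{h/h'}\,R_I(x,y).$$
This kernel is a sum of $\#I$ product kernels, and its trace is $t_I$. Therefore $t_I^2\le\#I\cdot\|\mathcal R_I\|_{\mathrm{HS}}^2$.

For $y\in U_{I,h'}$ we have $|R_I(x,y)|\le\theta_y(I)\le h'$, and so
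$$R_I(x,y)^2/h'\le2\min\{K_{a-1}(x,y)^2/h',\,h'\}+2\min\{K_b(x,y)^2/h',\,h'\}.$$
In addition, the values $h$ with $x\in U'_{I,h}$ sum to at most $2\theta_x(I)/\eta$. Together with (19), this shows
$$\|\mathcal R_I\|_{\mathrm{HS}}^2\le\frac4\eta\int\theta_x(I)\big(\Psi_I(x,a-1)+\Psi_I(x,b)\big)\,d\nu(x)\le\frac4{\eta^2}\int W_I\,d\nu .$$
By the Cauchy–Schwarz inequality and (18),
$$\sum_It_I\le\eta^{-1}(MJ)^{1/2}(32\Lambda M)^{1/2}\le6M\Lambda^{1/4}J^{3/4}.$$
Inserting this into (20) completes the proof. ∎
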